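\documentclass[10pt,twoside]{article}
\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\allowdisplaybreaks[4]
\newcommand{\eps}{\boldsymbol{\varepsilon}}
\newcommand{\al}{\boldsymbol{\alpha}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\NN}{\mathbf{N}}
\newcommand{\bl}{\overline{\lambda}}
\newcommand{\bJ}{\overline{J}}

\begin{document}
\baselineskip 15pt
\title{\bf\Large Maxima of weakly dependent stationary sequences with clustered extremes under random replacing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract:}\ \ We study the maximum of a stationary sequence jointly with the maximum obtained when some terms, selected independently of the data, are replaced by those of an independent copy. We assume a marginal law in a max-domain of attraction and a long range condition implied by $D(u_n,v_n)$, but no anti-cluster condition. The joint distribution converges for all replacing schemes with convergent pattern frequencies if and only if the shapes of the clusters of exceedances converge, and we identify the limit. When only a positive extremal index and the proportion of retained terms are known, we give best possible asymptotic bounds. The limit found by Li and Tan holds exactly when the extremal index is one and that proportion converges in distribution.

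{\bf Key Words:}\ \ extreme value theory; random replacing; clusters of exceedances; extremal index; stationary sequences

{\bf AMS Classification:}\ \ Primary 60G70; secondary 60G10
\end{quote}

\section{Introduction}

When a recording device fails, the gaps in the record are either left empty or filled from another source. If large values arrive one at a time, the effect on the sample maximum depends only on the number of gaps. If they arrive in clusters, a gap may remove a whole cluster or just a part of it, and the arrangement of the gaps matters too.

Let $\{X_n\}$ be a stationary sequence whose marginal distribution function $F$ satisfies $F^n(u_n(x))\to G(x)$, where $u_n(x)=a_n^{-1}x+b_n$, $a_n>0$, and $G$ is nondegenerate. This is written $F\in D(G)$. Let $\eps=\{\varepsilon_n,n\ge1\}$ be a sequence of zeros and ones, independent of the data, in which the ones mark the observed terms. Put $S_n=\sum_{k\le n}\varepsilon_k$, and write $M_n(\cdot)$ for the maximum of the terms with indices $1,\dots,n$. The random missing sequence $\widetilde X_n(\eps)$ equals $X_n$ if $\varepsilon_n=1$, and the left endpoint of $F$ otherwise. Under the long range condition $D(u_n,v_n)$ and the anti-cluster condition $D'(u_n)$, if $S_n/n\to\lambda$ in probability, then for $x<y$
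\[
\lim_{n\to\infty}P\big(M_n(\widetilde X(\eps))\le u_n(x),\,M_n(X)\le u_n(y)\big)=E\big[G^{\lambda}(x)G^{1-\lambda}(y)\big].
\]
This is due to Mladenovi\'c and Piterbarg (2006) for constant $\lambda$ and to Krajka (2011) for random $\lambda$. For Gaussian sequences and functions of them, see Hashorva et al.\ (2013), Fang et al.\ (2023) and Zheng and Tan (2024). Heavy-tailed linear processes, whose extremes do cluster, were treated by Hall and Scotto (2008) and Glava\v{s} and Mladenovi\'c (2020).

The random replacing sequence is
\[
X_n(\eps)=\varepsilon_nX_n+(1-\varepsilon_n)\widehat X_n,
\]
with $\{\widehat X_n\}$ an independent copy of $\{X_n\}$. Extremal indices of sequences with failures were computed by Weissman and Cohen (1995) for independent indicators and by Hall and H\"usler (2006) for weakly dependent ones; Ferreira et al.\ (2019) considered another imputation rule. Robert (2010) studied the two maxima jointly under strong mixing. He allowed the indicators to depend on the data, a case that we do not treat. Put
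\[
H_n(x,y)=P\big(M_n(X(\eps))\le u_n(x),\,M_n(X)\le u_n(y)\big).
\]
Li and Tan (2023a, Theorem 2.1) proved that $D(u_n,v_n)$, $D'(u_n)$ and the convergence in probability of $S_n/n$ to $\lambda$ imply
\begin{equation}\label{LT}
\lim_{n\to\infty}H_n(x,y)=G(\min\{x,y\})\,EG^{1-\lambda}(\max\{x,y\}),\qquad x,y\in\mathbb R .
\end{equation}
The Gaussian case is pursued in Li and Tan (2023b).

Our aim is to remove $D'(u_n)$ and to replace sufficient conditions by necessary and sufficient ones. We keep $F\in D(G)$ and a consequence $D^*$ of $D(u_n,v_n)$. Under these assumptions, Theorem 2.1 shows that $H_n$ converges for all indicators whose pattern frequencies converge in distribution if and only if the cluster shapes of $\{X_n\}$ converge. It gives the limit, and it shows that this class of indicators cannot be enlarged. The indicators need not be stationary or mixing. Theorem 2.2 gives sharp bounds for arbitrary indicators, assuming about the clusters only that a positive extremal index exists. For extremal index one the bounds coincide, and Theorem 2.3 then determines exactly when (\ref{LT}) holds. To our knowledge, the earlier work contains neither these characterizations nor these bounds.

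Section 2 states the results and applies them to sequences with a tail process and to max-autoregressive sequences. Section 3 contains the proofs.

\section{Main results}

Throughout, $X=\{X_n,n\in\mathbb Z\}$ is strictly stationary, and an \emph{indicator sequence} is any $\{0,1\}$-valued sequence $\eps$ independent of $(X,\widehat X)$. Let $J=\{x:0<G(x)<1\}$ and $\tau=-\log G$. Then $\tau$ is a decreasing bijection from $J$ onto $(0,\infty)$, and $F\in D(G)$ gives $n(1-F(u_n(x)))\to\tau(x)$. We set $\bJ=J\cup\{\infty\}$, $u_n(\infty)=\infty$, $G(\infty)=1$ and $\tau(\infty)=0$. The sequence $X$ has extremal index $\theta$ if $P(M_n(X)\le u_n(x))\to G^\theta(x)$ for all $x\in J$. The cardinality of a set $A$ is $|A|$.

We need one condition on long range dependence, one on clusters, and one on the indicators.

\textbf{Definition 2.1}. For $x\in J$ and $y\in\bJ$, let $\beta_n(x,y)$ be the maximum of
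\[
\big|P(X_i\le w_i,\,1\le i\le l)-P(X_i\le w_i,\,1\le i\le k)\,P(X_i\le w_i,\,k<i\le l)\big|
\]
over $1\le k<l\le n$ and $w_1,\dots,w_l\in\{u_n(x),u_n(y)\}$. Condition $D^*$ holds if $\beta_n(x,y)\to0$ for all such $x,y$. Positive integers $r_n$ are then called \emph{admissible} for $(x,y)$ if
\[
r_n\to\infty,\qquad r_n/n\to0,\qquad n\beta_n(x,y)/r_n\to0 .
\]

For example, $r_n=\lceil n\beta_n^{1/2}+n^{1/2}\rceil$ is admissible. Condition $D^*$ is a two-level version of the asymptotic independence of maxima of O'Brien (1987). Condition $D(u_n,v_n)$ of Mladenovi\'c and Piterbarg (2006) requires the same factorization, with an error $\alpha_{n,l_n}\to0$, for any two index sets of which the second starts at least $l_n=o(n)$ places after the first ends. If it holds for all pairs of levels $u_n(x),u_n(y)$, then so does $D^*$. Indeed, dropping the constraints with $k<i\le k+l_n$ gives
\[
\beta_n(x,y)\le\alpha_{n,l_n}+2l_n[1-F(u_n(\min\{x,y\}))]\to0 .
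\]

Let $\CC$ be the countable family of finite subsets of $\{0,1,2,\dots\}$ that contain $0$. Its elements are the possible shapes of a cluster.

\textbf{Definition 2.2}. For $r_n$ admissible for $(x,y)$, let $\EE_n=\{1\le j\le r_n:X_j>u_n(x)\}$ and
\[
\nu_n^{x,y}(C)=\frac n{r_n}P\big(\EE_n\mbox{ is a translate of }C,\ M_{r_n}(X)\le u_n(y)\big),\qquad C\in\CC .
\]
Condition $CS$ (convergence of shapes) holds if for all $x\in J$ and $y\in\bJ$ there are an admissible sequence $r_n$ and a finite measure $\pi_{x,y}$ on $\CC$ such that
\begin{equation}\label{CS}
\sum_{C\in\CC}|\nu_n^{x,y}(C)-\pi_{x,y}(C)|\to0 .
\end{equation}

Note that $\nu_n^{x,y}=0$ for $x\ge y$. These measures refine the cluster size distributions of Hsing et al.\ (1988). Clusters regarded up to translation were used for regularly varying sequences by Basrak et al.\ (2018).

\textbf{Definition 2.3}. An indicator sequence is \emph{regular} if, for every $m\ge1$, the vector of pattern frequencies
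\[
n^{-1}\big|\{1\le i\le n:(\varepsilon_i,\dots,\varepsilon_{i+m-1})=w\}\big|,\qquad w\in\{0,1\}^m,
\]
converges in distribution.

Periodic sequences are regular, and so is every stationary sequence, by the ergodic theorem. For $C\in\CC$ put
\begin{align*}
\lambda_n(C)&=n^{-1}|\{1\le i\le n:\varepsilon_{i+j}=1\mbox{ for some }j\in C\}|,\\
\bl_n(C)&=n^{-1}|\{1\le i\le n:\varepsilon_{i+j}=0\mbox{ for some }j\in C\}| .
\end{align*}
In particular $\lambda_n(\{0\})=S_n/n$. These are sums of pattern frequencies. For regular $\eps$, the family $(\lambda_n(C),\bl_n(C))_{C\in\CC}$ therefore converges in distribution in the product topology. We denote its limit by $(\lambda(C),\bl(C))_{C\in\CC}$.

\textbf{Theorem 2.1}. {\sl Let $F\in D(G)$ and let $X$ satisfy $D^*$. The following statements are equivalent:

(i) $H_n(x,y)$ converges for all $x,y\in J$ and every regular $\eps$;

(ii) $H_n(x,y)$ converges for all $x,y\in J$ and every nonrandom regular $\eps$;

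(iii) $X$ satisfies $CS$.

\noindent If they hold, then (\ref{CS}) holds with the same limit for every admissible $r_n$, $X$ has an extremal index $\theta\in[0,1]$, and $\pi_{x,\infty}=\tau(x)\pi$ for a measure $\pi$ of total mass $\theta$. Moreover, for every regular $\eps$ and all $x\in J$, $y\in\bJ$,
\begin{equation}\label{main}
\lim_{n\to\infty}H_n(x,y)=G^\theta(y)\,E\exp\Big\{-\sum_{C\in\CC}\big[\pi_{x,y}(C)\lambda(C)+\tau(x)\pi(C)\bl(C)\big]\Big\}.
\end{equation}
Regularity cannot be weakened: if $\eps$ is such that $H_n(x,x)$ converges for all $x\in J$, all $m$ and all $m$-dependent stationary sequences with marginal $F$ that satisfy $CS$, then $\eps$ is regular.}

\textbf{Corollary 2.1}. {\sl Let $F\in D(G)$, let $X$ satisfy $D^*$ and $CS$, and let $\eps$ be regular. Then for $x,y\in J$,
\[
\lim_{n\to\infty}P\big(M_n(X(\eps))\le u_n(x)\big)=EG^{\Theta}(x),\qquad \Theta=\sum_{C\in\CC}\pi(C)[\lambda(C)+\bl(C)],
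\]
and
\[
\lim_{n\to\infty}P\big(M_n(\widetilde X(\eps))\le u_n(x),\,M_n(X)\le u_n(y)\big)=G^\theta(y)\,E\exp\Big\{-\sum_{C\in\CC}\pi_{x,y}(C)\lambda(C)\Big\}.
\]}

\textbf{Remark 2.1}. (i). The number $\lambda(C)+\bl(C)-1$ is the frequency of translates of $C$ that contain both a retained and a replaced term. Hence $\Theta\ge\theta$, and replacing changes the limit law of the maximum exactly when, with positive probability, it splits a positive proportion of the clusters. Under $D'(u_n)$ no such change occurs (Li and Tan, 2023a, Corollary 2.1).\\
(ii). The replacing sequence may have its own dependence structure, a possibility raised in Remark 2.2 of Li and Tan (2023a). Suppose that $\widehat X$ is stationary and independent of $X$, has marginal $F$, and satisfies $D^*$ and $CS$. Then the proof of (\ref{main}) applies unchanged, with $\pi$ taken to be the measure belonging to $\widehat X$.

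The next result needs neither $CS$ nor regularity. For $\theta\in(0,1]$, $m=\lfloor1/\theta\rfloor$ and $\rho\in[0,1]$, let
\[
\kappa(\rho)=\big((m+1)\theta-1\big)\min\{1,m\rho\}+(1-m\theta)\min\{1,(m+1)\rho\}.
\]
With $s=\tau(x)$ and $t=\tau(y)$, put
\begin{align*}
V_-(\rho)&=\theta\big[t+(s-t)^+\rho+s(1-\rho)\big]=\theta\big[\max\{s,t\}+(1-\rho)\min\{s,t\}\big],\\
V_+(\rho)&=\theta t+(s-t)^+\kappa(\rho)+s\kappa(1-\rho).
\end{align*}

\textbf{Theorem 2.2}. {\sl Let $F\in D(G)$, and let $X$ satisfy $D^*$ and have extremal index $\theta\in(0,1]$. For every indicator sequence and all $x\in J$, $y\in\bJ$,
\begin{equation}\label{bounds}
Ee^{-V_+(S_n/n)}-o(1)\le H_n(x,y)\le Ee^{-V_-(S_n/n)}+o(1).
\end{equation}
Both bounds are attained. Given $F\in D(G)$, $\theta\in(0,1]$ and a random variable $\lambda\in[0,1]$, there are a $\lfloor1/\theta\rfloor$-dependent stationary sequence with marginal $F$ and extremal index $\theta$, and indicator sequences $\eps^+$ and $\eps^-$, for which $S_n/n\to\lambda$ a.s.\ and $H_n(x,y)\to Ee^{-V_\pm(\lambda)}$ for all $x\in J$, $y\in\bJ$.}

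Related inequalities for the extremal index under periodic sub-sampling were given by Robinson and Tawn (2000). For $\theta=1$ we have $\kappa(\rho)=\rho$ and $V_+=V_-$. This leads to the exact range of validity of (\ref{LT}).

\textbf{Theorem 2.3}. {\sl Let $F\in D(G)$.

(i) The relation
\begin{equation}\label{merge}
H_n(x,y)-G(\min\{x,y\})\,EG^{1-S_n/n}(\max\{x,y\})\to0,\qquad x,y\in J,
\end{equation}
holds for every indicator sequence if and only if $X$ satisfies $D^*$ and has extremal index $1$.

(ii) Let $X$ satisfy $D^*$, and fix an indicator sequence and a random variable $\lambda\in[0,1]$. Then (\ref{LT}) holds if and only if $X$ has extremal index $1$ and $S_n/n\to\lambda$ in distribution.}

\textbf{Remark 2.2}. Conditions $D(u_n)$ and $D'(u_n)$ imply $\theta=1$ (Leadbetter et al., 1983, Theorem 3.4.1), so Theorem 2.3 contains the theorem of Li and Tan. It is more general even within the case $\theta=1$. Here and below, let $Z_i$ be independent with $P(Z_i\le z)=e^{-1/z}$, $z>0$. Take $X_i=\max\{Z_i,W\}$ and $u_n(x)=nx$, where $W$ is independent of the $Z_i$ and $P(W>z)=z^{-3/2}$, $z\ge1$. Since $nP(W>nx)\to0$, condition $D^*$ holds and $\theta=1$. But $n\sum_{2\le j\le n/k}P(X_1>nx,X_j>nx)\to\infty$ for each $k$, so $D'(u_n)$ fails. Also, if $\varepsilon_i$ indicates that a simple symmetric random walk is positive at time $i$, then $S_n/n$ converges in distribution to the arcsine law. By the Hewitt--Savage law it does not converge in probability.

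We turn to applications of Theorem 2.1. Put $\xi_j=1/(1-F(X_j))$. Following Basrak and Segers (2009), we say that $\{\xi_j\}$ has tail process $\{Y_j,j\in\mathbb Z\}$ if, for every $k$, the conditional law of $(\xi_j/z)_{|j|\le k}$ given $\xi_0>z$ converges to the law of $(Y_j)_{|j|\le k}$ as $z\to\infty$.

\textbf{Theorem 2.4}. {\sl Let $F\in D(G)$ and let $X$ satisfy $D^*$. Suppose that $\{\xi_j\}$ has a tail process and that $X$ has extremal index $\theta=P(\sup_{j<0}Y_j\le1)$. Then $CS$ holds, and hence (\ref{main}) holds for every regular $\eps$, with
\begin{equation}\label{tail}
\pi_{x,y}(C)=\tau(x)\,P\Big(\{j\in\mathbb Z:Y_j>1\}=C,\ \ \tau(y)\max_{j\in C}Y_j\le\tau(x)\Big).
\end{equation}}

The assumed value of $\theta$ is the usual one; Basrak and Segers (2009, Section 4) derive it under their mixing and anti-clustering conditions.

\textbf{Theorem 2.5}. {\sl Let $0<a<1$ and $X_n=\max_{j\ge0}(1-a)a^jZ_{n-j}$, so that $X_n=\max\{aX_{n-1},(1-a)Z_n\}$. Given a random variable $\lambda\in[0,1]$, let the indicators be conditionally independent with mean $\lambda$. Then, with $u_n(x)=nx$, for all $x,y>0$,
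\[
\lim_{n\to\infty}H_n(x,y)=E\exp\Big\{-(1-a)\Big[\frac1y+\lambda\sum_{j\ge0}(1-\lambda)^j\Big(\frac{a^j}x-\frac1y\Big)^++\frac{1-\lambda}{(1-a\lambda)x}\Big]\Big\}.
\]}

\section{Proofs}

Four lemmas precede the proofs of the theorems. We keep the notation $s=\tau(x)$, $t=\tau(y)$, and write $\NN_n=\{1,\dots,n\}$, $A-C=\{i-j:i\in A,\,j\in C\}$ and $\|\nu\|=\sum_C\nu(C)$. Nonrandom indicator sequences are denoted by $\al$. For $A\subset\NN_n$, let
\[
Q_n^{x,y}(A)=P\big(X_i\le u_n(x)\mbox{ for all }i\in A,\ M_n(X)\le u_n(y)\big).
\]
With $A_n=\{i\in\NN_n:\varepsilon_i=1\}$, the independence of $X$, $\widehat X$ and $\eps$ gives
\begin{equation}\label{cond}
H_n(x,y)=E\big[Q_n^{x,y}(A_n)\,Q_n^{x,\infty}(\NN_n\setminus A_n)\big].
\end{equation}
The set $A_n-C$ is obtained from the set counted in $\lambda_n(C)$ by adding points of $(-\max C,0]$ and removing points of $(n-\max C,n]$. The same is true for the zeros, so
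\begin{equation}\label{edge}
\Big|\frac{|A_n-C|}n-\lambda_n(C)\Big|\le\frac{\max C}n,\qquad
\Big|\frac{|(\NN_n\setminus A_n)-C|}n-\bl_n(C)\Big|\le\frac{\max C}n .
\end{equation}

The first lemma uses the block method of Leadbetter (1983). Averaging over all positions of the blocks makes it work for an arbitrary set $A$.

\textbf{Lemma 3.1}. {\sl Let $F\in D(G)$, let $D^*$ hold, and let $r=r_n$ be admissible for $(x,y)\in J\times\bJ$. Then, uniformly in $A\subset\NN_n$,
\begin{equation}\label{key}
-\log Q_n^{x,y}(A)=-\log P(M_n(X)\le u_n(y))+\sum_C\nu_n^{x,y}(C)\frac{|A-C|}n+o(1),
\end{equation}
and the left side is at most $\max\{s,t\}+o(1)$. Moreover,
\begin{gather}
-\log P(M_n(X)\le u_n(z))=\frac nrP(M_r(X)>u_n(z))+o(1),\qquad z\in\{x,y\},\label{block}\\
\sum_C\nu_n^{x,y}(C)|C|\le(s-t)^++o(1).\label{mean}
\end{gather}}

\textbf{Proof}: If $x>y$, then $\nu_n^{x,y}=0$ and $Q_n^{x,y}(A)=P(M_n(X)\le u_n(y))$, and everything follows from the lemma for $(y,x)$. So let $x\le y$, and put $p_n=1-F(u_n(x))$. Define $w_i=u_n(x)$ for $i\in A$, $w_i=u_n(y)$ for $i\in\NN_n\setminus A$, and $w_i=\infty$ for all other integers $i$. Let
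\[
U=\{i\in\mathbb Z:X_j>w_{i+j}\mbox{ for some }1\le j\le r\},\qquad q_i=P(i\in U).
\]
By stationarity, $1-q_i=P(X_l\le w_l,\ i<l\le i+r)$.

Fix a residue $h$ modulo $r$. The intervals $(i,i+r]$ with $i\equiv h$ cut $\NN_n$ into at most $n/r+2$ pieces. Splitting these off one at a time from the right, we obtain
\[
\Big|Q_n^{x,y}(A)-\prod_{i\equiv h}(1-q_i)\Big|\le(n/r+2)\beta_n(x,y)\to0 .
\]
Since $q_i\le rp_n$ and $\sum_{i\equiv h}q_i\le np_n\to s$, we also have
\[
\Big|\prod_{i\equiv h}(1-q_i)-\exp\Big(-\sum_{i\equiv h}q_i\Big)\Big|\le\sum_{i\equiv h}q_i^2\le rnp_n^2\to0 .
\]
The exponential is bounded away from zero. Hence $-\log Q_n^{x,y}(A)=\sum_{i\equiv h}q_i+o(1)\le s+o(1)$, uniformly in $A$ and $h$. Averaging over the $r$ residues gives
\[
-\log Q_n^{x,y}(A)=r^{-1}E|U|+o(1).
\]

We always have $U\subset(-r,n)$. If $X_j>u_n(y)$ for some $1\le j\le r$, then $U\supset\NN_n-\{j\}$, so $n\le|U|\le n+r$. Otherwise $U=A-\EE_n$, whose cardinality is unchanged by translating $\EE_n$. Therefore
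\[
r^{-1}E|U|=\frac nrP(M_r(X)>u_n(y))+\sum_C\nu_n^{x,y}(C)\frac{|A-C|}n+O(rp_n).
\]
Taking $A=\emptyset$ gives (\ref{block}) for $z=y$, and then (\ref{key}) follows. Taking $A=\NN_n$ gives (\ref{block}) for $z=x$, because then $U$ is empty if $\EE_n$ is empty and $n\le|U|\le n+r$ otherwise. Finally, the left side of (\ref{mean}) equals
\[
\frac nrE\big[|\EE_n|;\,M_r(X)\le u_n(y)\big]\le nP(u_n(x)<X_1\le u_n(y))\to s-t .
\]
This proves the lemma. \hfill$\Box$

The measure $\nu_n^{x,y}$ has bounded mass and is carried by the sets with $\max C<r_n=o(n)$. Thus (\ref{cond}), (\ref{edge}) and (\ref{key}) show that, under $D^*$, every indicator sequence satisfies
\begin{equation}\label{rep}
H_n(x,y)=P(M_n(X)\le u_n(y))\,E\exp\Big\{-\sum_C\big[\nu_n^{x,y}(C)\lambda_n(C)+\nu_n^{x,\infty}(C)\bl_n(C)\big]\Big\}+o(1).
\end{equation}
Each of the two measures here may be built from its own admissible sequence.

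\textbf{Lemma 3.2}. {\sl Let $F\in D(G)$, let $D^*$ hold, and let $A_n$ correspond to a periodic sequence $\al$. If $Q_n^{x,\infty}(A_n)$ converges for every $x\in J$, then its limit is $G^c(x)$ for a constant $c\in[0,1]$.}

\textbf{Proof}: Write the limit as $e^{-\psi(s)}$. The function $\psi$ is nondecreasing, and $0\le\psi(s)\le s$ by Lemma 3.1. Fix an integer $k\ge1$, choose $x'$ with $\tau(x')=ks$, and let $n$ run through the multiples of the period. By $D^*$ and stationarity,
\[
Q_{kn}^{x',\infty}(A_{kn})=P\big(X_i\le u_{kn}(x'),\ i\in A_n\big)^k+o(1).
\]
The last probability differs from $Q_n^{x,\infty}(A_n)$ by at most $n|F(u_{kn}(x'))-F(u_n(x))|$, which tends to $0$. Hence $\psi(ks)=k\psi(s)$. It follows that $\psi(s)=s\psi(1)$ for rational $s>0$, and by monotonicity for all $s>0$. \hfill$\Box$

The necessity of $CS$ rests on the next lemma. Part (b) follows the gliding hump idea behind Schur's theorem that weakly convergent sequences in $\ell^1$ converge in norm.

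\textbf{Lemma 3.3}. {\sl (a) A finite measure $\pi$ on $\CC$ is determined by the values of $\sum_C\pi(C)\lambda(C)$ for periodic sequences $\al$.

(b) Let $r_n=o(n)$ be positive integers and let $\nu_n$ be finite measures carried by $\{C\in\CC:\max C<r_n\}$. Suppose that $T_n(\al)=\sum_C\nu_n(C)\lambda_n(C)$ has a finite limit for every nonrandom regular $\al$. Then $\nu_n$ converges in $\ell^1(\CC)$.}

\textbf{Proof}: (a) Let $\sigma$ be the difference of two measures with the same values. The sequence $\al\equiv1$ gives $\sum_C\sigma(C)=0$, so $\sum_C\sigma(C)(1-\lambda(C))=0$ for every periodic $\al$. Fix $B\in\CC$ and an integer $d>\max B$, and let $\alpha_i=0$ exactly when $i\in B+d\mathbb Z$. As $0\in C$,
\[
d\,(1-\lambda(C))=|\{b\in B:b+C\subset B+d\mathbb Z\}|\le|B| .
\]
For $d>\max B+\max C$ this number equals $N(C,B)=|\{b\in B:b+C\subset B\}|$. Letting $d\to\infty$, dominated convergence gives $\sum_C\sigma(C)N(C,B)=0$. Now $N(B,B)=1$, while $N(C,B)=0$ if $C\ne B$ and $|C|\ge|B|$. Induction on $|B|$ yields $\sigma(B)=0$.

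(b) The sequence $\al\equiv1$ shows that $\|\nu_n\|$ tends to some $\mu<\infty$. We claim that
\begin{equation}\label{tight}
\lim_{m\to\infty}\limsup_{n\to\infty}\nu_n\{C:\max C\ge m\}=0 .
\end{equation}
Suppose not. Then there are $\delta>0$ and integers $n_j$, $j\ge1$, such that (with $n_0=0$)
\[
\nu_{n_j}\{C:\max C\ge2j\}\ge\delta,\qquad n_j>jn_{j-1},\qquad n_j\ge j^3r_{n_j}.
\]
Put $L_j=j$ for odd $j$ and $L_j=jr_{n_j}$ for even $j$, so that $j\le L_j\le n_j/j^2$. The intervals $I_j=(n_j/j,n_j]$ are disjoint. Cut the positive integers into consecutive cells as follows: the cell starting at $b$ has length $2L_j$ if $b\in I_j$, and length $2\lceil\sqrt b\,\rceil$ if $b$ lies in no $I_j$. As $b\to\infty$, this length tends to infinity and is $o(b)$. Consequently $o(n)$ cells meet $\NN_n$, and the cell containing $n$ has length $o(n)$. Also, all but $o(n_j)$ points of $\NN_{n_j}$ lie in cells that start in $I_j$.

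Fill one half of each cell with ones and the other half with zeros, deciding by independent fair coins whether the ones come first. For every outcome $\al$, the two constant patterns of any given length have limiting frequency $1/2$ each, so $\al$ is regular. Thus $T_n(\al)$ converges for every outcome. By bounded convergence, so does its mean
\[
ET_n=\frac1n\sum_{i=1}^n\sum_C\nu_n(C)\,g(i,C),\qquad g(i,C)=P(\alpha_{i+l}=1\mbox{ for some }l\in C)\ge\tfrac12 .
\]

Let $j$ be even. Apart from $o(n_j)+r_{n_j}(n_j/L_j+1)=o(n_j)$ values of $i\le n_j$, the interval $[i,i+r_{n_j})$ lies within one half of a cell. For such $i$ we have $g(i,C)=1/2$ on the support of $\nu_{n_j}$. Hence $ET_{n_j}\to\mu/2$ along even $j$.

Let $j$ be odd. If the cell of $i$ starts in $I_j$ and $\max C\ge2j$, then $i$ and $i+\max C$ lie in different cells, so $g(i,C)\ge3/4$. Hence $\liminf ET_{n_j}\ge\mu/2+\delta/4$ along odd $j$. This contradiction proves (\ref{tight}).

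Only finitely many $C$ have $\max C<m$, so (\ref{tight}) makes $\{\nu_n\}$ relatively compact in $\ell^1(\CC)$. Every limit point $\pi$ satisfies $\sum_C\pi(C)\lambda(C)=\lim T_n(\al)$ for all periodic $\al$. By (a) there is only one limit point. \hfill$\Box$

Our test sequences are maxima of moving maxima, of the kind studied by Smith and Weissman (1996).

\textbf{Lemma 3.4}. {\sl Let $F\in D(G)$, and let $p$ be a measure carried by $\{C\in\CC:\max C\le m\}$ with $\sum_Cp(C)|C|=1$. There is an $m$-dependent stationary sequence with marginal $F$ and extremal index $\|p\|$ such that, for every indicator sequence and all $x\in J$, $y\in\bJ$,
\begin{equation}\label{mm}
H_n(x,y)=E\exp\Big\{-\sum_Cp(C)\big[t+(s-t)^+\lambda_n(C)+s\bl_n(C)\big]\Big\}+o(1).
\end{equation}}

\textbf{Proof}: Let $Z_{C,k}$, $C\in\CC$, $k\in\mathbb Z$, be independent copies of $Z_1$. With $F^{\leftarrow}$ the quantile function of $F$, put
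\[
\zeta_i=\max_C\max_{j\in C}p(C)Z_{C,i-j},\qquad X_i=F^{\leftarrow}(e^{-1/\zeta_i}).
\]
This sequence is stationary and $m$-dependent. For numbers $c_i\ge0$, finitely many of them nonzero,
\[
P(c_i\zeta_i\le1\mbox{ for all }i)=\exp\Big\{-\sum_Cp(C)\sum_{k\in\mathbb Z}\max_{j\in C}c_{k+j}\Big\}.
\]
In particular $e^{-1/\zeta_i}$ is uniform on $(0,1)$, so $X_i$ has distribution function $F$. Let $s_n=-n\log F(u_n(x))\to s$ and $t_n=-n\log F(u_n(y))\to t$. Then $X_i\le u_n(x)$ if and only if $s_n\zeta_i/n\le1$, and likewise for $y$. Hence
\[
-\log Q_n^{x,y}(A)=\frac1n\sum_Cp(C)\big[t_n|\NN_n-C|+(s_n-t_n)^+|A-C|\big].
\]
Taking $A=\emptyset$ gives the extremal index, and (\ref{mm}) follows from (\ref{cond}) and (\ref{edge}). \hfill$\Box$

\textbf{The proof of Theorem 2.1}. Clearly (i) implies (ii). The remaining assertions are proved in four steps.

\emph{Step 1: (ii) implies (\ref{CS}) for every admissible sequence, and hence (iii).} Taking $\al\equiv1$ and $x=y$ shows that $P(M_n(X)\le u_n(y))$ converges for $y\in J$. The limit is positive by Lemma 3.1, and the exponents in (\ref{rep}) are bounded. Since $\nu_n^{x,x}=0$, formula (\ref{rep}) with $x=y$ shows that $\sum_C\nu_n^{x,\infty}(C)\bl_n(C)$ converges for every regular $\al$. Formula (\ref{rep}) for general $y\in J$ then shows that $\sum_C\nu_n^{x,y}(C)\lambda_n(C)$ converges as well. Interchanging zeros and ones preserves regularity and interchanges $\lambda_n$ and $\bl_n$. So Lemma 3.3(b) applies to both $\nu_n^{x,\infty}$ and $\nu_n^{x,y}$.

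\emph{Step 2: the limit measures.} Assume (iii). For periodic $\al$, (\ref{edge}) and (\ref{key}) give
\begin{equation}\label{ident}
\sum_C\pi_{x,y}(C)\lambda(C)=\lim_{n\to\infty}\big[\log P(M_n(X)\le u_n(y))-\log Q_n^{x,y}(A_n)\big].
\end{equation}
The right side does not involve $r_n$. By Lemma 3.3(a), all admissible sequences for which $\nu_n^{x,y}$ converges give the same limit. For $y=\infty$, Lemma 3.2 shows that (\ref{ident}) equals $c\tau(x)$, where $c\in[0,1]$ depends only on $\al$. By Lemma 3.3(a) again, $\pi=\pi_{x,\infty}/\tau(x)$ does not depend on $x$. The choice $\al\equiv1$ shows that $X$ has extremal index $\theta=\|\pi\|\in[0,1]$.

\emph{Step 3: (iii) implies (\ref{main}), and hence (i).} The variables $\lambda_n(C)$ and $\bl_n(C)$ lie in $[0,1]$. By (\ref{CS}), we may therefore replace $\nu_n^{x,y}$ and $\nu_n^{x,\infty}$ in (\ref{rep}) by $\pi_{x,y}$ and $\tau(x)\pi$, at a cost $o(1)$. The resulting series converges uniformly. So the exponential is a bounded continuous function of $(\lambda_n(C),\bl_n(C))_{C\in\CC}$ in the product topology. For regular $\eps$ its expectation converges, and (\ref{main}) follows.

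\emph{Step 4: regularity is necessary.} The sequences of Lemma 3.4 satisfy $D^*$, being $m$-dependent. They satisfy (ii) by (\ref{mm}), and hence $CS$ by Step 1. For them,
\[
H_n(x,x)=e^{-s\|p\|}\,E\exp\Big\{-\sum_Csp(C)\bl_n(C)\Big\}+o(1).
\]
Every nonzero finitely supported measure on $\CC$ has the form $sp$ with $s>0$ and $\sum_Cp(C)|C|=1$. So the hypothesis on $\eps$ implies that all joint Laplace transforms of the bounded variables $\bl_n(C)$ converge. These variables therefore converge jointly in distribution. The indicator of a pattern of length $m$ at position $i$ is a linear combination of $1$ and the products $\prod_{j\in B}\varepsilon_{i+j}$, where $\emptyset\ne B\subset\{0,\dots,m-1\}$. The average of such a product over $1\le i\le n$ is $1-\bl_n(B-\{\min B\})+O(m/n)$. Hence $\eps$ is regular. \hfill$\Box$

\textbf{The proof of Corollary 2.1}. The first limit is (\ref{main}) with $y=\infty$. For large $n$, the second probability equals $EQ_n^{x,y}(A_n)$. Its limit follows from (\ref{edge}) and (\ref{key}) as in Step 3. \hfill$\Box$

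\textbf{The proof of Theorem 2.2}. Write $\nu_n=\nu_n^{x,y}$. By (\ref{block}),
\[
\|\nu_n\|=\frac n{r_n}P\big(u_n(x)<M_{r_n}(X)\le u_n(y)\big)\to\theta(s-t)^+ .
\]
Let $A\subset\NN_n$, $\rho=|A|/n$ and $f(k)=\min\{1,k\rho\}$. On the support of $\nu_n$ we have $|A|\le|A-C|\le\min\{n+r_n,|A||C|\}$, so
\[
\rho\le|A-C|/n\le f(|C|)+r_n/n .
\]
Put $\Delta=f(m+1)-f(m)\in[0,1]$. By concavity, $f(k)\le f(m)+(k-m)\Delta$ for all integers $k\ge1$. Using (\ref{mean}), we obtain, uniformly in $\rho$,
\begin{align*}
\sum_C\nu_n(C)f(|C|)&\le(f(m)-m\Delta)\|\nu_n\|+\Delta\sum_C\nu_n(C)|C|\\
&\le(s-t)^+\big[\theta f(m)+(1-m\theta)\Delta\big]+o(1)=(s-t)^+\kappa(\rho)+o(1).
\end{align*}
Thus (\ref{key}) gives, uniformly in $A$,
\[
\theta t+\theta(s-t)^+\rho-o(1)\le-\log Q_n^{x,y}(A)\le\theta t+(s-t)^+\kappa(\rho)+o(1).
\]
Applying this to both factors in (\ref{cond}) proves (\ref{bounds}).

For sharpness, apply Lemma 3.4 with
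\[
p(\{0,\dots,m-1\})=(m+1)\theta-1,\qquad p(\{0,\dots,m\})=1-m\theta,
\]
and $p=0$ elsewhere. These weights are nonnegative, $\|p\|=\theta$, and $\sum_Cp(C)|C|=1$. Take $X$ and $\widehat X$ independent of $\lambda$.

Let $\varepsilon_i^-=1$ exactly when $\sqrt i-\lfloor\sqrt i\rfloor<\lambda$. The interval $[k^2,(k+1)^2)$ consists of $2k\lambda+O(1)$ ones followed by zeros. Hence $S_n/n\to\lambda$, and the sequence changes value $O(\sqrt n)$ times in $\NN_n$. Therefore $\lambda_n(C)\to\lambda$ and $\bl_n(C)\to1-\lambda$ for every $C$, and (\ref{mm}) gives the limit $Ee^{-V_-(\lambda)}$.

Let $\varepsilon_i^+=\lfloor i\lambda\rfloor-\lfloor(i-1)\lambda\rfloor$, the mechanical sequence of Morse and Hedlund (1940). Again $S_n/n\to\lambda$. Any $k$ consecutive terms contain $\lfloor k\lambda\rfloor$ or $\lceil k\lambda\rceil$ ones. If $k\lambda\ge1$, every such window contains a one. If $k\lambda<1$, every window contains at most one, so the frequency of windows containing a one tends to $k\lambda$. Thus $\lambda_n(\{0,\dots,k-1\})\to\min\{1,k\lambda\}$. Each window contains $\lfloor k(1-\lambda)\rfloor$ or $\lceil k(1-\lambda)\rceil$ zeros, so in the same way $\bl_n(\{0,\dots,k-1\})\to\min\{1,k(1-\lambda)\}$. Now (\ref{mm}) gives the limit $Ee^{-V_+(\lambda)}$. \hfill$\Box$

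\textbf{The proof of Theorem 2.3}. (i) Sufficiency is (\ref{bounds}) with $\theta=1$. Conversely, suppose that (\ref{merge}) holds for all nonrandom sequences. We claim that, for $x,y\in J$ and uniformly in $A\subset\NN_n$,
\begin{equation}\label{unif}
Q_n^{x,y}(A)\,Q_n^{x,\infty}(\NN_n\setminus A)-\exp\big\{-\max\{s,t\}-(1-|A|/n)\min\{s,t\}\big\}\to0 .
\end{equation}
Otherwise the difference stays away from zero along sets $B_j\subset\NN_{n_j}$, where we may assume $n_{j-1}/n_j\to0$. Let $\al$ agree with the indicator of $B_j$ on $(n_{j-1},n_j]$. Changing $A$ in $o(n)$ places changes both terms of (\ref{unif}) by $o(1)$, so this $\al$ violates (\ref{merge}). The claim follows.

With $x=y$ and $A=\NN_n$, (\ref{unif}) gives extremal index $1$. With $x=y$ and general $A$, it then gives $Q_n^{x,\infty}(B)=e^{-s|B|/n}+o(1)$ uniformly in $B$. Dividing by this factor for $x<y$, we get $Q_n^{x,y}(A)=e^{-t-(s-t)|A|/n}+o(1)$. So for all $x\in J$ and $y\in\bJ$, the relation
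\begin{equation}\label{prod}
\max_{z_1,\dots,z_k\in\{x,y\}}\Big|P\big(X_i\le u_n(z_i),\,1\le i\le k\big)-\exp\Big\{-\frac1n\sum_{i=1}^k\tau(z_i)\Big\}\Big|\to0
\end{equation}
holds for $k=n$.

In fact (\ref{prod}) holds uniformly in $k\le n$. It suffices to check this along subsequences with $k/n\to\gamma$. If $\gamma=0$, both terms tend to $1$. If $\gamma>0$, define $z'$ by $\tau(z')=\gamma\tau(z)$. Replacing each $u_n(z_i)$ by $u_k(z_i')$ changes the probability by at most $k\max_{z\in\{x,y\}}|F(u_n(z))-F(u_k(z'))|\to0$. The case already proved now applies, with sample size $k$ and the pair $(x',y')$. By stationarity, (\ref{prod}) covers all three probabilities in Definition 2.1. The corresponding exponentials factorize exactly, so $D^*$ holds.

(ii) If $\theta=1$ and $S_n/n\to\lambda$ in distribution, then (\ref{merge}) gives (\ref{LT}) for $x,y\in J$. Both normalized maxima have limit law $G$, by $\theta=1$ and by (\ref{bounds}) with $y=\infty$. This gives (\ref{LT}) also when $G(x)$ or $G(y)$ is $0$ or $1$.

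Conversely, assume (\ref{LT}). Each $X_i(\eps)$ has distribution function $F$, so
\[
0\le P(M_n(X)\le u_n(y))-H_n(x,y)\le n(1-F(u_n(x))).
\]
Letting $n\to\infty$ and then $\tau(x)\downarrow0$ shows that $\theta=1$. Comparing (\ref{merge}) with (\ref{LT}) at $x=y$ gives $Ee^{-s(1-S_n/n)}\to Ee^{-s(1-\lambda)}$ for all $s>0$. Hence $S_n/n\to\lambda$ in distribution. \hfill$\Box$

\textbf{The proof of Theorem 2.4}. For $x'<x<x''$ in $J$ and large $n$,
\[
\{X_j>u_n(x'')\}\subset\{\xi_j>n/\tau(x)\}\subset\{X_j>u_n(x')\}.
\]
So $\{X_j>u_n(x)\}$ and $\{\xi_j>n/\tau(x)\}$ differ by an event of probability $o(1/n)$, and $zP(\xi_0>z)\to1$. Thus $P(Y_0>z)=1/z$ for $z\ge1$. By Theorem 3.1 of Basrak and Segers (2009), $Y_0$ is independent of $\{Y_j/Y_0\}$. Hence no $Y_j$ has an atom in $(0,\infty)$, which justifies the passages to the limit below.

Both $\nu_n^{x,y}$ and the right side of (\ref{tail}) vanish for $x\ge y$, so let $x<y$ and let $r=r_n$ be admissible. We count runs of exceedances, as in O'Brien (1987). Cut $\EE_n$ wherever two successive elements differ by more than $k$. Call the pieces runs, and let $R_k$ be their number. Count each run by its first element. The first $k$ positions of the block contribute $O(k/n)$ to the expectation, so
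\[
\frac nrER_k\to s\theta_k,\qquad\mbox{where }\theta_k=P\Big(\max_{-k\le j<0}Y_j\le1\Big).
\]
By hypothesis $\theta_k\downarrow\theta$, and by (\ref{block}), $(n/r)P(R_k\ge1)\to s\theta$. Since $R_kI_{[R_k\ge2]}\le2(R_k-I_{[R_k\ge1]})$,
\begin{equation}\label{runs}
\limsup_{n\to\infty}\frac nrE[R_k;\,R_k\ge2]\le2s(\theta_k-\theta).
\end{equation}

Fix $C$ and $k\ge\max C$. Let $R_k(C)$ count the runs that are translates of $C$ and on which $X_j\le u_n(y)$. The same counting gives
\[
\frac nrER_k(C)\to sP\Big(\{-k\le j\le\max C+k:Y_j>1\}=C,\ t\max_{j\in C}Y_j\le s\Big).
\]
As $k\to\infty$, this decreases to the right side of (\ref{tail}). On $\{R_k\le1\}$, the variable $R_k(C)$ is the indicator of the event defining $\nu_n^{x,y}(C)$. On $\{R_k\ge2\}$, that indicator is zero and $R_k(C)\le R_k$. So (\ref{runs}) yields $\nu_n^{x,y}(C)\to\pi_{x,y}(C)$.

Finally, if $R_k=1$ and $\EE_n$ has diameter at least $m$, then $|\EE_n|\ge m/k$. By (\ref{runs}) and Markov's inequality,
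\[
\limsup_{n\to\infty}\nu_n^{x,y}\{C:\max C\ge m\}\le2s(\theta_k-\theta)+sk/m .
\]
Letting $m\to\infty$ and then $k\to\infty$ gives (\ref{tight}). Together with pointwise convergence, this proves (\ref{CS}). \hfill$\Box$

\textbf{The proof of Theorem 2.5}. Here $F(z)=G(z)=e^{-1/z}$ and $\tau(x)=1/x$. For $i>k$ we have $X_i=\max\{a^{i-k}X_k,X_i'\}$, where $X_i'$ depends only on $Z_{k+1},\dots,Z_i$. On $\{X_k\le n\min\{x,y\}\}$, the constraints $X_i\le w_i$ and $X_i'\le w_i$ of Definition 2.1 are equivalent. Hence $\beta_n(x,y)\le2P(X_1>n\min\{x,y\})\to0$. Also
\[
P(M_n(X)\le nx)=\exp\{-[1+(n-1)(1-a)]/(nx)\},
\]
so $\theta=1-a$.

Let $K$ be the index $j$ that attains the maximum defining $X_0$. The reciprocals of the terms in this maximum are independent exponential variables. Therefore $K$ is independent of $X_0$, and $P(K=k)=(1-a)a^k$. Given $K$ and $X_0$, the variables $Z_i$, $i\ne-K$, are independent and stochastically no larger than before. Since $X_j\le\xi_j\le X_j+1$, the tail process is $Y_j=a^jY_0I_{[j\ge-K]}$, with $K$ independent of $Y_0$. In particular $P(\sup_{j<0}Y_j\le1)=P(K=0)=\theta$, and Theorem 2.4 applies.

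As $1/Y_0$ is uniform on $(0,1)$, formula (\ref{tail}) shows that $\pi_{x,y}$ is carried by the sets $C_m=\{0,\dots,m-1\}$, with
\[
\pi_{x,y}(C_m)=(1-a)(g_{m-1}-g_m),\qquad g_j=(a^j/x-1/y)^+ .
\]
The ergodic theorem, applied conditionally on $\lambda$, gives $\lambda(C_m)=1-(1-\lambda)^m$ and $\bl(C_m)=1-\lambda^m$. Summing by parts,
\[
\sum_m\pi_{x,y}(C_m)\lambda(C_m)=(1-a)\lambda\sum_{j\ge0}(1-\lambda)^jg_j,\qquad
\sum_m\pi_{x,\infty}(C_m)\bl(C_m)=\frac{(1-a)(1-\lambda)}{(1-a\lambda)x}.
\]
Substituting these into (\ref{main}) gives the stated limit. \hfill$\Box$

\end{document}
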